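# Locally Optimal Real-Time Search on Grids with Bounded Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Real-Time-A\* makes locally optimal decisions on a tree in constant time per move. We study the cost of such decisions in problem spaces with cycles. For the four-neighbor grid with integer arc costs between 1 and $W$, we present a deterministic algorithm that maintains the exact optimal cost to go from a moving problem solver, while the map changes arbitrarily within a fixed distance of it. Starting from a uniform map, the algorithm needs no preprocessing and takes $O(W\log^5 t)$ worst-case time for move $t$. For bounded $W$, this gives locally optimal decisions for every consistent heuristic, and exact replanning of the kind performed by D\*, in polylogarithmic time per move. We also prove two limits, assuming the online matrix-vector conjecture. On general $N$-node graphs of bounded degree and cost, locally optimal decisions cannot be made in $O(N^{1/2-\varepsilon})$ worst-case time per move. On the grid, maintaining exact values requires time polynomial in $W$.*

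## 1. Introduction

A problem solver that acts before it has found a solution cannot be expected to behave optimally. It can, however, be asked to make the best move relative to everything it has seen. The difficulty is that what it has seen keeps growing, while the time allowed for a move does not. This difficulty has been studied both in real-time search and in replanning for mobile robots.

### 1.1. Locally optimal decisions

The *frontier* of a search consists of the nodes that have been generated but not expanded. Let $g_x(n)$ be the cost of the cheapest known path from the current state $x$ to a frontier node $n$, and let $h$ be the heuristic function. A move is *locally optimal* if it begins a path that minimizes $g_x(n)+h(n)$ over the whole frontier.

Korf [1] proved that Real-Time-A\* (RTA\*) makes such moves on a tree, in constant time each. A modification for graphs was announced in [2], but [1] leaves graphs with cycles as a subject for research, although one of its motivating examples is navigation over terrain. Pemberton and Korf [3] restore local optimality by propagating changed values through the explored graph. This gives up the bound on time per move, since one observation can change the values of most explored nodes.

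### 1.2. Replanning

A robot in unknown terrain commonly follows a shortest path in its current map, and replans whenever its sensors correct that map. D\* [4] and D\* Lite [5] repair the previous search in order to do this. They are fast in practice, but their worst-case bound for one move is no better than that of searching again.

Better guarantees come from dynamic algorithms for planar graphs. The best published bound we know for exact distances among $N$ nodes is $N^{2/3}$ per operation, up to logarithmic factors [6, 7]. For updates and queries at arbitrary locations, polynomial time is necessary under the online matrix-vector (OMv) conjecture, even with unit costs [8]. Polylogarithmic time is known for approximate distances when costs vary by a bounded factor [9].

### 1.3. Exact decisions in real time

A problem solver does not change its map at arbitrary locations. It changes the map near itself, and it travels at unit speed. We show that on a four-neighbor grid with integer costs between 1 and $W$, this reduces the worst-case time for an exact answer at move $t$ to $O(W\log^5 t)$ (Theorem 2). Locally optimal decisions for consistent heuristics follow (Theorem 3), as does exact replanning.

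Under the OMv conjecture, no such bound holds for general graphs of bounded degree and cost (Theorem 4). Nor can the factor $W$ in Theorem 2 be reduced to $W^{1/3-\varepsilon}$ (Theorem 5). Our upper bound is not polylogarithmic for mazes with long impassable walls.

The algorithm surrounds the problem solver with square windows of doubling size, and keeps an exact summary of everything outside each window. A window of side $L$ is renewed only once in about $L$ moves. It therefore suffices to combine summaries in time nearly linear in their perimeter (Theorem 1).

Summaries of this size were introduced for planar graphs by Abboud et al. [10], who remark that they could not exploit Tiskin's fast matrix product [11] there. That product does combine summaries in the acyclic grids of string alignment [12], where a path crosses the border between two pieces once. In terrain it may cross any number of times. We handle this by recursion on the sources with contraction, an idea taken from Das et al. [13]. Here the recursion must run on the summaries alone, without access to the interior of either piece.

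## 2. Maps and Summaries

A *map* assigns an integer cost $c(u,v)$ between 1 and $W$ to each arc joining horizontally or vertically adjacent points of $\mathbb Z^2$. Opposite arcs may have different costs. It also assigns to each node an *exit value* $e(v)$, which is non-negative or infinite. Writing $d$ for shortest-path cost, the *value* of a node is

$$V(x)=\min_y\,[\,d(x,y)+e(y)\,].$$

The initial map is *uniform*: all arcs have the same cost $c_0$, and all exit values are infinite, except possibly for a zero at one given node.

The map is edited by a *cursor* that starts at $x_0$. In step $t$ the cursor stays in place or moves to a neighbor, arriving at $x_t$. Then $e(x_t)$ and the costs of the arcs into and out of $x_t$ may be replaced by any legal values. The steps are not known in advance. The *cursor problem* is to report $V$ at $x_t$ and its four neighbors after every step.

We assume a random-access machine that adds and compares coordinates, costs and exit values in constant time. In running times, $\log x$ means $\log_2(x+2)$.

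### 2.1. Differences of distances

Consider a strongly connected graph without negative cycles, drawn without crossings on the sphere. For nodes $s$ and $s'$, define the *difference function*

$$\delta(b)=d(b,s')-d(b,s).$$

An *interval* is a stretch of consecutive nodes on the boundary cycle of a face. The function $\delta$ has a *peak* on an interval if the interval contains $p,b,q$, in that order, with $\delta(b)>\max(\delta(p),\delta(q))$.

**Lemma 1.** *(i) If a shortest walk from $b$ to $s$ meets a shortest walk from $a$ to $s'$, then $\delta(b)\le\delta(a)$.*

*(ii) If $b_1,b_2,b_3,b_4$ occur in this order around a face, then $\min(\delta(b_1),\delta(b_3))\le\max(\delta(b_2),\delta(b_4))$.*

*(iii) Let $J$ be an interval and $z$ a node on the same face, not in the interior of $J$. If $\delta\le\delta(z)$ throughout $J$, then $\delta$ has no peak on $J$.*

**Proof.** For (i), exchanging the tails of the walks gives $d(b,s')+d(a,s)\le d(b,s)+d(a,s')$. For (ii), shortest walks from $b_1$ and $b_3$ to $s$ connect $b_1$ with $b_3$, and shortest walks from $b_2$ and $b_4$ to $s'$ connect $b_2$ with $b_4$. The two connections must meet, and (i) applies. For (iii), a peak $p,b,q$ would give $\delta(z)\ge\delta(b)$. Then $z$ lies outside $[p,q]$, and $z,p,b,q$ contradict (ii). □

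If $s$ and $s'$ are neighbors in a map, then $\delta$ is an integer between $-W$ and $W$. By (ii), it crosses each level at most twice around a face. Hence its total variation around the face is at most $4W$.

### 2.2. Summaries

The *mixed differences* of a matrix $D$ are the numbers

$$D(i,j+1)+D(i+1,j)-D(i,j)-D(i+1,j+1).$$

The *condensed form* of $D$ consists of its first row, its first column, and a list of its non-zero mixed differences. The *size* of $D$ is the total length of these.

A *region* is a closed rectangle with integer corners, or the *exterior* of one, meaning the closure of its complement. For a region $R$, let $d_R$ and $V_R$ be defined using only the nodes and arcs in $R$. The *summary* of $R$ consists of $V_R$ on the boundary, together with the condensed form of $d_R$ on the boundary nodes in cyclic order. Each column of mixed differences lists the changes of one difference function. Thus a region with $m$ boundary nodes has a summary of size $O(Wm)$.

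In the uniform map, a summary can be written down in $O(m)$ time. Distance in a rectangle is $c_0$ times Manhattan Distance. In an exterior, let $y'$ be the point of the rectangle nearest to $y$. The distance from a boundary node $u$ to $y$ is $c_0$ times the sum of two terms: the distance around the boundary from $u$ to $y'$, and the Manhattan Distance from $y'$ to $y$. This holds because one arc changes that sum by at most one, and the corresponding route exists. In both cases each difference function changes only twice around the boundary.

### 2.3. Monge matrices

A matrix is *Monge* if its mixed differences are non-negative. The min-plus product is $(D\otimes E)(i,k)=\min_j[D(i,j)+E(j,k)]$, and the product of Monge matrices is Monge. We use three published results. In the first two, the matrices have at most $m$ rows and columns and total size $S$.

**Fact 1** [14, Fact 4.1]. *Given a condensed form, after $O(S\log m)$ preprocessing any entry can be found in $O(\log m)$ time.*

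**Fact 2** [14, Theorem 1.2]. *Given the condensed forms of two Monge matrices, the condensed form of their product can be computed in $O(S\log m)$ time.*

**Fact 3** [6; 7, Sections 3 and 6]. *Suppose a graph with non-negative costs is a union of single arcs and of complete bipartite graphs whose cost matrices are Monge. If the total number of single arcs, rows and columns is $S$, then a shortest-path tree can be computed with $O(S\log S)$ operations and entry lookups.*

All three algorithms are deterministic.

## 3. Joining Two Summaries

Two regions $A$ and $B$ *adjoin* if their union is a region and their intersection is a path $s_0,\dots,s_n$ on both boundaries, with $n\ge1$. We call this path the *seam*. Let $m$ be the total number of boundary nodes of $A$ and $B$.

Pull the two *sides* $A$ and $B$ slightly apart, giving each its own copy of the seam. Join the two copies of $s_i$ by *rung* $i$, which costs zero in both directions. The resulting graph $G$ is planar and has the same distances as $A\cup B$. In this section $d$ denotes distance in $G$.

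Let $\alpha$ and $\beta$ be the paths from $s_n$ to $s_0$ that complete the boundaries of $A$ and $B$. Together with rungs $0$ and $n$, they bound a face $F$ of $G$. We will compute the distances from the nodes of $\alpha$ to all boundary nodes of both sides. The distances from $\beta$ are found symmetrically.

For each side, list its boundary nodes in cyclic order, beginning with $s_0,\dots,s_n$. A *link* is a pair $(u,u')$ of consecutive nodes in a list. Its difference function is $\delta(b)=d(b,u')-d(b,u)$. The two copies of a seam link have the same difference function and are always treated alike.

### 3.1. Narrowing the links

The algorithm recurses on intervals of $\alpha$, starting with the whole of $\alpha$. An interval $J=[a_1,a_3]$ of more than one edge is split at its middle node $a_2$ into $[a_1,a_2]$ and $[a_2,a_3]$.

We would like to discard, within $J$, each link whose difference function is constant on $J$. Unfortunately, equal values at the ends of $J$ do not rule out a peak in between. We therefore give each seam link two *flags*, one for $\delta$ and one for $-\delta$. The root interval holds all flags, and an interval passes each flag that it holds to one of its halves. Section 3.3 shows how to do this so as to maintain the following invariant:

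> If an interval does not hold the flag of a function, then that function has no peak on the interval.

Each link has a *range* $[lo,hi]$ in $J$. The range is $[-W,W]$ if $J$ is the root, if $J$ holds one of the link's flags, or if $J$ contains a copy of an end of the link. Otherwise, $lo$ and $hi$ are the smaller and larger of $\delta(a_1)$ and $\delta(a_3)$. The *width* of the link is $hi-lo$. Let $w_J$ be the total width of all links in $J$.

**Lemma 2.** *The range of a link in $J$ contains $\delta(b)$ for every $b\in J$, and is contained in its range in the parent of $J$. At each depth of the recursion, $\sum_J w_J=O(Wm)$.*

**Proof.** The range $[-W,W]$ contains every value of $\delta$. For a seam link with any other range, the invariant gives the first claim. For a link $(u,u')$ off the seam, the triangle inequality shows that $\delta$ is largest at $u$ and smallest at $u'$. These nodes lie on $F$ and outside $J$, so Lemma 1(iii) applies to both $\delta$ and $-\delta$.

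A link assigned $[-W,W]$ by one of the three conditions was also assigned that range in the parent. Any other range is the smallest interval containing the values of $\delta$ on $J$. Hence the ranges are nested.

At a given depth below the root, at most two intervals hold a flag of a given link, and at most four contain one of its ends. These contribute at most $12W$ to its total width. The remaining intervals contribute at most the variation of $\delta$, which is at most $4W$. □

Let $G_J$ be obtained from $G$ as follows. For every link, lower the cost of arc $(u,u')$ to $hi$ and the cost of arc $(u',u)$ to $-lo$, whenever these are smaller than the original costs.

For $b\in J$, Lemma 2 shows that every arc $(u,v)$ of $G_J$ costs at least $d(b,v)-d(b,u)$. Therefore $G_J$ has no negative cycles, and *distances from nodes of $J$ are the same in $G_J$ as in $G$*.

### 3.2. The reduced graph

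A link is *rigid* if its width is zero, and *loose* otherwise. Cutting the lists at the loose links divides them into *runs*. The first node of the run containing $u$ is its *head* $\bar u$. Every node of $J$ is a head, and the seam has the same heads in both lists.

Let $\lambda_J(u,v)$ be the cost of going from $u$ to $v$ along a list, paying $hi$ for each link crossed forward and $-lo$ for each link crossed backward. Since widths are non-negative, $\lambda_J$ satisfies the triangle inequality. For $u$ and $v$ in the same run,

$$\lambda_J(u,v)=d(b,v)-d(b,u)\qquad\text{for all } b\in J. \tag{1}$$

We store only the loose links, their ranges, and the cost across each run. This takes $O(w_J)$ space.

The matrix $\lambda_J$ is Monge. To see this, let $H(u)$ be the sum of $lo$, and $Z(u)$ the sum of the widths, over the links before $u$. Then

$$\lambda_J(u,v)=H(v)-H(u)+\max(Z(v)-Z(u),\,0).$$

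The mixed difference for rows $u<u'$ and columns $v<v'$ is the length of the overlap of $[Z(u),Z(u')]$ and $[Z(v),Z(v')]$. Thus every submatrix is Monge, and its condensed form has size linear in its number of rows and columns. That form can be produced by merging the two sequences of $Z$ values.

Following [6], bisect each list recursively into *segments*. For each segment that contains a loose link, and each ordering $(I,I')$ of its two halves, we keep a Monge matrix $M_J$. Its rows are the heads of the runs that meet $I$, in list order. Its columns are the heads of the runs that meet $I'$, in reverse order. The matrices satisfy two conditions, stated here for side $A$.

- **(a)** $M_J(x,y)$ is at least the cost of some walk in $G_J$ from $x$ to $y$ that stays within side $A$.
- **(b)** For all $u\in I$ and $v\in I'$, $\;M_J(\bar u,\bar v)\le\lambda_J(\bar u,u)+d_A(u,v)+\lambda_J(v,\bar v)$.

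At the root, every node is a head and we take $M_J(u,v)=d_A(u,v)$. This matrix is Monge because, for boundary nodes $u,u',v,v'$ in cyclic order, a path from $u$ to $v$ must meet a path from $u'$ to $v'$.

For a half $J'$ of $J$ we set

$$M_{J'}=\lambda_{J'}\otimes M_J\otimes\lambda_{J'}. \tag{2}$$

The left factor is restricted to go from the new rows to the old rows, and the right factor from the old columns to the new columns. Both orders in the right factor are reversed, so all three factors are Monge. Condition (a) is preserved because arc costs only decrease. Condition (b) is preserved because each new run is a union of old runs, rigid links keep their ranges, and $\lambda_{J'}$ is additive within a run.

These matrices remain small. Consider consecutive rows $x$ and $x'$ of $M_{J'}$. By the triangle inequality, $M_{J'}(x,y)-M_{J'}(x',y)$ lies between $-\lambda_{J'}(x',x)$ and $\lambda_{J'}(x,x')$. The gap between these bounds is the width of the loose link separating the two runs, and this link lies in $I$. The difference is an integer and is monotone in $y$, so the number of times it changes is at most that width.

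The same argument applies to the intermediate product $\lambda_{J'}\otimes M_J$. At the root, consecutive rows differ by at most $W$. Hence the size of each matrix is at most a constant times the total width within its segment. All the matrices of an interval $J$ together have size $O(w_J\log m)$.

The *reduced graph* $R_J$ has the heads as its nodes. Its arcs are the entries of the matrices $M_J$ and the rungs at the heads of the seam.

**Lemma 3.** *For every $b\in J$ and every head $y$, the distance from $b$ to $y$ in $R_J$ equals $d(b,y)$.*

**Proof.** By (a), each path in $R_J$ yields a walk in $G_J$ that costs no more. Hence the distance is at least $d(b,y)$.

Conversely, cut a shortest path of $G$ from $b$ to $y$ at every listed node. Each piece is a rung, or a path from some $u$ to some $v$ within one side. Add $\lambda_J(\bar u,u)+\lambda_J(v,\bar v)$ to the cost of each such path, and the corresponding two terms to each rung. By (1), these additions cancel over the whole path.

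A rung still costs zero, and is replaced by the rung at its head. If $\bar u=\bar v$, the adjusted cost is non-negative by (1), and the piece is dropped. Otherwise a loose link lies between $u$ and $v$, so the smallest segment containing both has a matrix. By (b), that matrix supplies an arc from $\bar u$ to $\bar v$ of at most the adjusted cost. □

We compute shortest-path trees of $R_J$ from $a_1$, $a_2$ and $a_3$ by Fact 3. At the root all costs are non-negative. Below the root, the parent has already computed $\varphi(y)=d(a_1,y)$ for all heads. Adding $\varphi(x)-\varphi(y)$ to each arc $(x,y)$ makes all costs non-negative, by (a), and keeps the matrices Monge.

By (1), the trees give the value of every loose difference function at $a_1$, $a_2$ and $a_3$. This determines the ranges in both halves, once the flags have been passed.

### 3.3. Passing the flags

Suppose $J$ holds a flag of the link between $s_i$ and $s_{i+1}$. Name the two ends of the link on side $A$ as $s$ and $s'$, so that the flagged function is $\delta(b)=d(b,s')-d(b,s)$. The *parity* of a walk is the parity of the number of times it crosses rungs numbered at most $i$.

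**Lemma 4.** *Let $p,q\in J$ have shortest walks to $s'$ in $G_J$ of equal parity. Then $\delta$ has no peak on $[p,q]$.*

**Proof.** Let $b$ lie strictly between $p$ and $q$, and let $Q$ be a shortest walk from $b$ to $s$ in $G_J$. Suppose $Q$ meets neither of the given walks. We form two closed curves.

The first follows the given walks from $p$ to $s'$ to $q$, and returns to $p$ through the face $F$. The second follows $Q$ from $b$ to $s$ and enters the gap between the two sides, between rungs $i$ and $i+1$. It then runs along the gap across rungs $i,i-1,\dots,0$, and returns to $b$ through $F$.

Around $F$, the points $p$ and $q$ separate $b$ from rung 0, so the curves can be drawn to cross exactly once in $F$. Their only other crossings are on rungs numbered at most $i$, and the number of these is even. But two closed curves on the sphere cannot cross an odd number of times.

Thus $Q$ meets one of the walks. Lemma 1(i), applied in $G_J$, gives $\delta(b)\le\max(\delta(p),\delta(q))$. The claim now follows from Lemma 1(iii). □

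Consider the tree path of $R_J$ from $a_j$ to the head of $s'$, followed by the walk along the run to $s'$. By (a), (1) and Lemma 3, it expands into a shortest walk of $G_J$ that crosses the same rungs. Let $\chi_j$ be its parity.

If $\chi_1=\chi_2$, there is no peak on $[a_1,a_2]$, and we pass the flag to $[a_2,a_3]$. Otherwise we pass it to $[a_1,a_2]$. In that case $\chi_3$ equals $\chi_1$ or $\chi_2$, and in either event Lemma 4 shows that there is no peak on $[a_2,a_3]$. A function with no peak on $J$ has none on either half, so the invariant is maintained.

The parities for all flags are found by traversing each tree depth-first, keeping the numbers of the rungs on the current path in a balanced search tree. This takes $O(w_J\log m)$ time.

### 3.4. Efficiency of joining

**Theorem 1.** *Given the summaries of two adjoining regions with $m$ boundary nodes in all, the summary of their union can be computed in $O(Wm\log^4 m)$ time.*

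**Proof.** The root matrices are submatrices of the given summaries. We obtain them in $O(Wm\log^2 m)$ time by distributing the mixed differences and looking up the first rows and columns.

At an interval $J$, the products (2) and the lookup structures take $O(w_J\log^2 m)$ time, by Facts 1 and 2. The reduced graph has $O(w_J\log m)$ rows, columns and rungs, so each tree takes $O(w_J\log^3 m)$ time, by Facts 1 and 3. Summing over $O(\log m)$ depths by Lemma 2 gives $O(Wm\log^4 m)$.

At an interval consisting of a single edge $[a,a']$, we compute the trees from $a$ and $a'$. They give $\delta(a)-\delta(a')$ for every loose link, and this quantity is zero for every rigid link. These are exactly the mixed differences between rows $a$ and $a'$. The same trees give the distances to $s_0$, and the root gives one complete row. We thus have the condensed form of the distances from $\alpha$ to each list.

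After repeating the computation for $\beta$, we have all the mixed differences required for $A\cup B$, except for the two columns belonging to the edges that close the lists. These columns, and the first row and column, take $O(m)$ lookups.

Finally, after its last listed node, an optimal path to an exit stays within one side. Hence $V_{A\cup B}(u)$ is the minimum, over listed nodes $v$, of $d(u,v)$ plus $V_A(v)$ or $V_B(v)$ as appropriate. One application of Fact 3 to the reverse of the root graph, with an added source, computes all these values. □

## 4. Nested Windows

We now solve the cursor problem. Level $j$ of the algorithm works at scale $L=2^j$. Its *blocks* are the closed $L\times L$ squares with corners in $L\mathbb Z^2$. Step $t$ *touches* a region if the region contains $x_t$. A summary remains correct until its region is touched. For $t<0$ we put $x_t=x_0$, with no changes to the map.

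For each $k\ge1$, level $j$ has a *period* $k$, consisting of steps $kL+1,\dots,(k+1)L$. It performs two jobs in each period, spreading the work evenly over the $L$ steps. Only the levels with $L\le t$ have started by step $t$.

### 4.1. Repairing blocks

The first job scans the last $3L$ cursor positions. It finds the blocks whose most recent touch $\tau$ satisfies $(k-3)L<\tau\le(k-2)L$. There are $O(1)$ of these, since the cursor travels at most $L$ in $L$ steps.

For each such block, the job joins the summaries of its four quarters and stores the result in a balanced search tree. At level 0 it computes the summary directly. If the block is touched again in the meantime, the work on it is abandoned.

**Lemma 5.** *If a block of side $L$ has not been touched in the last $4L$ steps, then either its stored summary is correct, or it has no stored summary and has never been touched.*

**Proof.** We use induction on the level. Suppose the block was last touched at step $\tau\ge1$. Its repair begins at least $2L$ steps after $\tau$. By induction, the summaries of its quarters, which have side $L/2$, are then either stored correctly or available from Section 2.2. The repair is not abandoned, and it ends by step $(k+1)L<\tau+4L$. □

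### 4.2. Renewing windows

The *window* $N(j,k)$ is the square of side $10L$ centered at a point of $L\mathbb Z^2$ nearest to $x_{kL}$. Every node of its exterior is at distance at least $4.5L$ from $x_{kL}$. Hence the exterior is untouched from step $(k-4)L$ through step $(k+4)L$. For $k\le0$, its summary is that of the uniform map.

The second job of period $k$ computes the summary of the exterior of $N(j,k)$. It starts from the exterior of $N(j+1,k')$, where $k'=\lfloor k/2\rfloor-1$.

By induction on time, that summary is ready by step $2L(k'+1)\le kL$. It is still correct at the end of the period, since $2L(k'+4)\ge(k+1)L$. In each coordinate, the centers of the two windows differ by at most $L+3L+L/2$, and hence by at most $4L$, since both lie in $L\mathbb Z^2$. Thus the larger window contains the smaller one with a margin of at least $L$ on every side.

The space between the windows consists of at most 400 blocks of level $j$. They lie in the exterior of $N(j,k)$, so Lemma 5 provides their summaries. The job joins these blocks into four rectangles: left and right strips of full height, and the remaining top and bottom strips. It then joins the strips, in that order, to the larger window's exterior. Each strip adjoins the current exterior along three sides, and each union is again an exterior.

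### 4.3. Time per move

**Theorem 2.** *On the four-neighbor grid with integer costs between 1 and $W$, starting from a uniform map, the cursor problem can be solved deterministically, without preprocessing, in $O(W\log^5 t)$ worst-case time for step $t$.*

**Proof.** At the end of step $t$, a correct summary of the exterior of $N(0,t-1)$ is available. This window has constant size and contains $x_t$ and its neighbors. Take the arcs and exit values inside the window, and add the boundary distances and values from the summary. Every path of the map decomposes into pieces represented in this graph, so Dijkstra's algorithm on it gives the required values exactly.

Each job at scale $L$ consists of $O(1)$ joins of regions with perimeter $O(L)$, a scan of $O(L)$ positions, and $O(1)$ search-tree accesses. By Theorem 1, its share of one step is $O(W\log^4 L+\log t)$. There are $O(\log t)$ active levels, each with $L\le t$. □

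The bound does not depend on the distance to the goal, or on how many node values a change affects. A non-uniform prior map of a rectangle can be loaded by sweeping the cursor over it once.

## 5. Making Decisions

Let the problem space be the grid, with fixed but unknown integer costs between 1 and $W$. Let $h$ be a finite non-negative heuristic that is zero at the goals. We assume that $h$ is *consistent*, meaning that $h(u)\le c(u,v)+h(v)$ for every arc.

Before each move, the problem solver expands some generated nodes within a fixed distance $r$ of its position, chosen by any lookahead rule. It always expands its own node, if it has not already done so. An expansion reveals the costs of the outgoing arcs and the heuristic values of the neighbors. Goals are never expanded, and the search stops when one is reached.

**Theorem 3.** *Under these assumptions, a locally optimal decision for move $t$ can be made in $O(W\log^5 t)$ worst-case time, in addition to the time taken by the lookahead rule.*

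**Proof.** Maintain a map in which known arcs have their true costs and all other arcs cost $W$. The exit value is $h$ on the frontier and infinite elsewhere. Before each move, the cursor tours the nodes within distance $r+1$, records the changes, and returns. This takes a constant number of steps.

We claim that $V(v)=\min_n[g_v(n)+h(n)]$ for every generated node $v$, where $n$ ranges over the frontier. Known paths are paths of the map, so $V(v)$ is at most this minimum.

Conversely, take any path of the map from $v$ to a frontier node $n$, and let $y$ be its first unexpanded node. Then $y$ is on the frontier, and the path up to $y$ is known. The rest of the path costs at least its true cost, which by consistency is at least $h(y)-h(n)$. Hence stopping at $y$ is no worse, and the claim follows.

The current state $x$ is expanded, so its arcs are known and its neighbors are generated. A move to a neighbor $y$ minimizing $c(x,y)+V(y)$ is therefore locally optimal. Theorem 2 supplies these values. □

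Replanning requires even less. Let the map hold the presumed costs, with a single exit at the goal, and let the cursor record each correction made within sensor range. The same move rule then follows a shortest path in the current map, within the same time bound. Costs may rise and fall repeatedly.

An impassable obstacle can be imitated by charging $W$ to enter it, provided that going around always costs less than $W$. This covers small obstacles. Long walls require $W$ to be as large as their detours, and the bound grows accordingly.

## 6. Limits on Exact Decisions

The OMv conjecture [15] concerns an algorithm that receives a Boolean $k\times k$ matrix $M$ and then $k$ vectors $v$, one at a time. The algorithm must output each Boolean product $Mv$ before seeing the next vector. The conjecture states that total time $O(k^{3-\varepsilon})$ is impossible for every $\varepsilon>0$.

It is shown in [15] that the conjecture implies the same bound for answering $k$ successive queries $u^{T}Mv$, even after polynomial preprocessing of $M$.

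### 6.1. General graphs

**Theorem 4.** *Assume the OMv conjecture, and let $\varepsilon>0$. No deterministic algorithm makes locally optimal decisions in $O(N^{1/2-\varepsilon})$ worst-case time per move on all undirected $N$-node graphs. This holds even if degrees are at most five, all edge costs are 1 or 2, $h=0$, and only the occupied node is expanded.*

**Proof.** Pad $M$ so that $k=2^\ell$. Take complete binary trees of depth $\ell$: one with root $x_i$ for each row, one with root $y_j$ for each column, and a selector tree with root $z$. Add the following edges:

- Join leaf $j$ of row tree $i$ to leaf $i$ of column tree $j$ if $M_{ij}=1$.
- Join leaf $i$ of the selector to $x_i$ if $u_i=1$.
- Attach a path of $3\ell+3$ edges from $z$ to the goal.

All edges so far cost 2.

Now add a *thread*, which is a path of edges of cost 1 beginning at the initial state. Its first part visits all non-root nodes of the row and column trees. Its second part visits all remaining nodes, except for the goal and the nodes $y_j$ with $v_j=1$, and ends at $z$. Consecutive nodes in this order are separated by $6\ell+7$ new edges. The degree is at most five, and $N=O(k^2\ell)$.

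Until $z$ is reached, the next node of the thread is the only frontier node at distance 1. Hence the problem solver follows the thread. At $z$, the frontier consists of the goal and the nodes $y_j$ with $v_j=1$.

The goal is at distance $6\ell+6$, and any route using the thread costs more. The trees form layers by their distance from $z$ in the construction, with each non-thread edge joining consecutive layers. Without the thread, $y_j$ is therefore at distance $6\ell+4$ if $u_i=M_{ij}=1$ for some $i$, and at distance at least $6\ell+8$ otherwise. Thus the move from $z$ enters the selector tree exactly when $u^TMv=1$.

What the algorithm observes on the first part of the thread depends only on $M$, so we run that part as preprocessing. For each query, we simulate the remaining $O(k\ell)$ moves, read the decision at $z$, and undo the changes to memory. The $k$ queries take $O(k^2\ell\,N^{1/2-\varepsilon})$ time, which contradicts the conjecture. □

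### 6.2. Large costs

The next construction adapts that of Abboud and Dahlgaard [8]. We use an elongated grid so that the cursor has time to travel between queries.

**Theorem 5.** *Assume the OMv conjecture. For no constants $\varepsilon>0$ and $C$ can the cursor problem be solved in $O(W^{1/3-\varepsilon}\log^C t)$ amortized time per step.*

**Proof.** Pad the matrix so that $k=\ell^2$, and transpose it. For each vector $v$ and column $j$, we must then decide whether $v_i=M_{ij}=1$ for some $i$. Split the columns into $\ell$ groups of $\ell$, and use a separate map for each group.

Set $K=3(\ell+1)k+\ell$ and $W=K+3$. Start from the uniform map with $c_0=W$ and no exits. We use grid rows $0,\dots,k$, numbered downward, and grid columns $1,\dots,2\ell$. For $1\le j\le\ell$, put $\mu_{0j}=0$, and $\mu_{ij}=1-M_{ij}$ for $i\ge1$. Lower the following costs, for $1\le i\le k$ and $1\le j\le\ell$:

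- The downward arc into row $i$ in column $j$ costs $3j+\mu_{ij}-\mu_{i-1,j}$.
- Each upward arc in column $\ell+j$ costs $3(\ell+1-j)$.
- The rightward arc from column $\ell$ to column $\ell+1$ in row $i$ costs $3(\ell+1)(k-i)+2-v_i$.
- Every other rightward arc in row $i$ costs 1.

Consider a path of these arcs from $(0,j)$ to $(0,\ell+j)$ that crosses the middle in row $i$. In every row, downward arcs become dearer to the right and upward arcs become cheaper to the right. Hence the best such path descends in column $j$ and ascends in column $\ell+j$. Its cost is

$$(3ij+\mu_{ij})+(\ell-1)+\bigl(3(\ell+1)(k-i)+2-v_i\bigr)+3i(\ell+1-j)=K+2-v_i-M_{ij}.$$

This is less than $W$, so no other arc is useful. The distance is therefore $K$ exactly when $v_i=M_{ij}=1$ for some $i$.

For each vector, the cursor sets the middle arcs in $O(k)$ steps. For each $j$, it places an exit at $(0,\ell+j)$, reads $V(0,j)$, and removes the exit, in $O(\ell)$ steps. Over all groups and vectors, including loading, this is $O(k^{5/2})$ steps. Since $W=\Theta(k^{3/2})$, the supposed algorithm would take $O(k^{3-3\varepsilon/2}\log^C k)$ time in all. □

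## 7. Conclusions

The cost of a locally optimal decision depends on the structure of the problem space. On trees it is constant. On general graphs it is polynomial in the worst case, assuming the OMv conjecture. On grids with bounded integer costs and a consistent heuristic it is polylogarithmic, and the same bound holds for exact replanning as the terrain changes around the problem solver.

These results are asymptotic. The algorithm has not been implemented, and its constants are large. The true dependence on $W$ lies between $W^{1/3}$ and $W$, under the same conjecture. Theorem 5 relies on repeated changes to the same arcs, so it does not rule out polylogarithmic decisions in a fixed maze with long walls. That case remains open.

**ACKNOWLEDGEMENT**

The schedule in Section 4, in which work at distance $L$ is done once in $L$ steps, is modeled on the tape simulation of Hennie and Stearns [16]. Spreading each job over its period is the standard technique of Overmars and van Leeuwen [17].
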